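# ON FINITE CONVERGENCE OF THE GRADIENT PROCESS TO A FLAT MINIMUM AND THE RIGHT-ANGLE THRESHOLD IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We begin with two examples. Apply the continuous gradient method

$$\frac{dx}{dt}=-\nabla f(x),\qquad x(0)=x^0, \tag{1.1}$$

to the goal function $f(x)=|x|^{1+\nu}$. Then $d|x|/dt=-(1+\nu)|x|^\nu$. For $0\le\nu<1$ the trajectory arrives at the origin at the moment $|x^0|^{1-\nu}/(1-\nu^2)$, and for $\nu\ge1$ it never arrives. Starting from this example, Antipin [1] supplemented the sharp minimum [2] with the smooth minimum with a sharp derivative. For a unique point of minimum placed at the origin, the two notions are the cases $\nu=0$ and $0<\nu<1$ of the inequality

$$f(x)-f(0)\ge\gamma|x|^{1+\nu},\qquad \gamma>0. \tag{1.2}$$

Now take $f(x)=|x_1|^{3/2}+x_2^2$. An inequality of the form (1.2) holds along every ray except the two halves of the $x_2$-axis. Nevertheless, no trajectory with $x_2^0\ne0$ converges in a finite time.

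Both examples suggest that finite convergence of all trajectories requires fast growth of $f$ in all directions. We therefore ask the converse question: *how flat can the minimum of a convex function be if every trajectory reaches it in a finite time?*

The answer depends on an angle. Let $f$ be convex and positive away from the origin, with $f(0)=0$. We call $f$ *flat on a closed convex cone* $C$ if $f(x)=O(|x|^2)$ as $x\to0$ in $C$. We prove the following.

* In $\mathbb R^n$, if $f$ is flat on $C$ and all trajectories converge in a finite time, then $C$ lies in the intersection of two perpendicular half-spaces (Theorem 1).
* In the plane, a convex $C^1$ function can be arbitrarily flat on a whole quadrant while all its trajectories converge in a finite time (Theorem 2). For instance, it can be smaller than $e^{-1/|x|}$ on the quadrant near the origin.
* For every closed convex cone in the plane we find exactly which convex upper bounds on that cone are compatible with finite convergence (Theorem 3).

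Thus, for $n\ge2$, finite convergence implies no growth condition of any order. It also follows that finite convergence, unlike (1.2), can be destroyed by an arbitrarily small change of the inner product.

Growth conditions are known to be sufficient in great generality [3]. As to necessity, Bungert, Burger, Chambolle, and Novaga [4] and Bungert and Burger [5] derived an inequality of Poincaré type along a finitely convergent trajectory. For absolutely homogeneous functions, finite convergence forces the degree to be less than two [5]. An inequality along a trajectory does not control $f$ elsewhere, and Theorem 2 shows that this gap is real. Bhat and Bernstein [6] gave a planar system whose trajectories travel around the equilibrium before reaching it, so that the arrival time is finite but discontinuous. Our trajectories make a similar detour, but in the gradient field of a convex function. We know of no earlier result in which the angle of the cone appears.

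## 2. THE ARRIVAL TIME AND A FLAT MINIMUM

Throughout, a *goal function* is a convex function $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$ and $f(x)>0$ for $x\ne0$. If $f$ is not differentiable, we understand (1.1) as

$$\dot x\in-\partial f(x),\qquad x(0)=x^0. \tag{2.1}$$

We use three standard facts [7, Chap. III]. Problem (2.1) has a unique Lipschitz solution on $[0,\infty)$. The distance between two solutions does not increase. Along a solution, $df(x)/dt=-|\dot x|^2$ almost everywhere.

For $p\in\partial f(x)$ convexity gives $f(x)\le\langle p,x\rangle\le f(2x)$. Hence

$$-f(2x)\le\frac12\frac{d}{dt}|x|^2\le-f(x). \tag{2.2}$$

In particular, $|x(t)|$ does not increase and tends to zero. Let $T(x^0)\in[0,\infty]$ be the first moment at which $x(t)=0$. We say that $f$ is *finitely convergent* if $T(x^0)<\infty$ for all $x^0$.

If $T(x^0)<\infty$, then $|x^0|\le\int_0^{T(x^0)}|\dot x|\,dt$, and the Cauchy–Schwarz inequality yields

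$$|x^0|^2\le T(x^0)f(x^0). \tag{2.3}$$

This is a form of the inequality of [4, 5] mentioned above. By (2.2) and (2.3), condition (1.2) with $0\le\nu<1$ is equivalent to a bound $T(x)\le \mathrm{const}\cdot|x|^{1-\nu}$. Our question is what remains of (1.2) when $T$ is merely finite.

A *majorant* is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. We measure flatness on a closed convex cone $C$ by the inequality

$$f(x)\le\psi(|x|),\qquad x\in C. \tag{2.4}$$

Convexity of $\psi$ does not limit the order of flatness. Indeed, any function $\psi_0$ that is positive and nondecreasing on $(0,\infty)$ dominates the majorant $\int_0^s\psi_0$ on $(0,1]$.

A *right-angled wedge* is a set $\{x:\langle u,x\rangle\le0,\ \langle v,x\rangle\le0\}$ with nonzero orthogonal $u$ and $v$. Thus $C$ lies in such a wedge exactly when its polar cone

$$C^\circ=\{p:\langle p,x\rangle\le0\ \text{for all }x\in C\}$$

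contains two nonzero orthogonal vectors.

We also need a comparison estimate. Let goal functions $F$ and $f$ satisfy $0\le F-f\le\eta$ on a ball centered at the origin. Let $X(t)$ and $Y(t)$ be their respective trajectories from the same point of this ball. Both stay in the ball, and the subgradient inequalities give

$$\frac12\frac{d}{dt}|X-Y|^2\le F(Y)-F(X)+f(X)-f(Y)\le\eta .$$

Consequently,

$$|X(t)-Y(t)|^2\le2\eta t. \tag{2.5}$$

## 3. ABSENCE OF FINITE CONVERGENCE TO A MINIMUM THAT IS FLAT ON A WIDE CONE

We shall see that a finitely convergent trajectory must approach the origin along the polar cone. Its subgradients then bound all the lower level sets on that side. A trajectory starting in $C$ at a lower level can pass to the polar cone only if that cone is wide enough.

**Theorem 1.** *Let a goal function $f$ on $\mathbb R^n$ be flat on a closed convex cone $C$ that lies in no right-angled wedge. Then $T(z)=\infty$ for all nonzero $z\in C$ sufficiently close to the origin.*

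**Proof.** Multiplication of $f$ by a positive constant only rescales time. We may therefore assume that $f(z)\le|z|^2$ for $z\in C$, $|z|\le r_0$. We work in a ball centered at the origin on which $|x|\le r_0$ and $f(x)\le r_0^2$. Put

$$q(x)=\frac{|x|}{\sqrt{f(x)}}\quad(x\neq0),\qquad d(x)=\max\{\langle x,e\rangle:e\in C,\ |e|\le1\}.$$

The function $d$ is nonnegative and sublinear, and it vanishes exactly on $C^\circ$. By (2.3), $q(x(t))\to0$ as $t$ tends to a finite arrival time.

Let $x\ne0$ and $p\in\partial f(x)$. If $e\in C$ and $|e|\le1$, then the point $z=\sqrt{f(x)}\,e$ satisfies $f(z)\le f(x)$, so that $\langle p,z-x\rangle\le0$. Hence

$$d(p)\le\frac{\langle p,x\rangle}{\sqrt{f(x)}}\le q(x)|p|. \tag{3.1}$$

On a trajectory with a finite arrival time $T$ we have $x(t)=-\int_t^T\dot x\,ds$. Sublinearity of $d$ and the first inequality in (3.1) give

$$d(x(t))\le\int_t^Td(-\dot x)\,ds\le-\int_t^Tq(x)\frac{d|x|}{ds}\,ds\le|x(t)|\sup_{t\le s<T}q(x(s)). \tag{3.2}$$

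Suppose the theorem fails. Then there are nonzero $z^j\in C$ with $z^j\to0$ and $T(z^j)<\infty$. Fix $\varepsilon\in(0,1)$. Since $q(z^j)\ge1$, the trajectory from $z^j$ has a last point $u^j$ at which $q=\varepsilon$. By (3.2),

$$d(x)\le\varepsilon|x|\quad\text{at }u^j\text{ and at all later points of this trajectory}. \tag{3.3}$$

Fix one of these trajectories and call it $y(t)$. Since $0<f(u^j)\le f(z^j)\to0$, for large $j$ it contains a point $y^j$ with $f(y^j)=f(u^j)$. Moreover, $q(y^j)\to0$. Let $v^j$ be a subgradient of $f$ at $y^j$ divided by its length. Inequality (3.1) and convexity give

$$d(v^j)\le q(y^j),\qquad \langle v^j,u^j\rangle\le\langle v^j,y^j\rangle\le|y^j|=\frac{q(y^j)}{\varepsilon}|u^j|. \tag{3.4}$$

Pass to convergent subsequences of $u^j/|u^j|$ and $v^j$, and then let $\varepsilon\to0$ along a subsequence. We obtain unit vectors $u,v\in C^\circ$ with $\langle u,v\rangle\le0$.

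If $u\ne-v$, then $u-\langle u,v\rangle v$ is a nonzero vector of $C^\circ$ orthogonal to $v$. If $u=-v$ and $C^\circ$ contains a vector $w\notin\mathbb Rv$, then $w-\langle w,v\rangle v$ is such a vector. Both cases contradict the hypothesis.

There remains the case in which $C^\circ$ is a line $\mathbb Re$, $|e|=1$. Then $d$ is the distance to this line. Take $\varepsilon=1/2$. By (3.3), on the part of a trajectory that begins at $u^j$ we have $|\langle x,e\rangle|\ge(\sqrt3/2)|x|$, so $\langle x,e\rangle$ keeps its sign until the arrival. Passing to a subsequence and replacing $e$ by $-e$ if necessary, we assume that this sign is positive for all $j$. We choose $y(t)$ among these trajectories.

Now $d(v^j)\to0$ and $\langle v^j,y^j\rangle\ge0$ imply $v^j\to e$. Therefore

$$\liminf_{j\to\infty}\frac{\langle v^j,u^j\rangle}{|u^j|}\ge\frac{\sqrt3}{2},$$

which contradicts (3.4). $\square$

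## 4. CONVERGENCE OF THE CONTINUOUS GRADIENT METHOD TO A FLAT MINIMUM IN A FINITE TIME

In this section $n=2$. Put

$$\varphi(x)=(\max\{-x_2,0\})^{3/2},\qquad N=\{x:x_1=0,\ x_2\le0\}.$$

Along the half-axis $N$ the gradient process for $\varphi$ reaches the origin in a finite time. At a sequence of scales we shall insert trajectories that come up to the right of $N$, go around the origin, and return to $N$ from the left. They may be extremely slow. They serve as barriers that force the other trajectories toward $N$.

Convex functions with spiraling or oscillating trajectories were constructed in [8, 9], and prescribed curves were realized as gradient trajectories in [10]. We use an elementary polygonal version of the latter idea.

A *turn of radius $r$* consists of affine functions $h_1,\dots,h_4$ with maximum $h$, a polygonal line $P$ with vertices $z_0,\dots,z_4$, and a number $\rho>0$, subject to three conditions.

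* **(T1)** The line $P$ lies in the disk $|x|\le2r$ and ends at a point $z_4=(0,-a)$. The points $z_0$ and $z_4$ lie below the line $x_2=-\rho$. The polar angle increases along $P$ from a value in $(-\pi/2,0)$ to $3\pi/2$.
* **(T2)** On the segment $[z_{i-1},z_i]$ we have $h_i=h\ge\varphi$ and $h>0$. The vector $\nabla h_i$ is a positive multiple of $z_{i-1}-z_i$.
* **(T3)** We have $h\le0$ for $|x|\le2\rho$. Also, $h\le\varphi$ on the half-strip $S=\{0\le x_1\le\rho,\ x_2\le0\}$ and on the ray $R$ going vertically down from $z_0$.

**Lemma.** *For any $r,\mu>0$ there is a turn of radius $r$ such that $|\nabla h_i|\le\mu$ for all $i$, the functions $h_1,h_2,h_3$ are negative for $|x|\le r/625$, and $h_4$ is negative on the quadrant $\mathbb R^2_+$.*

**Proof.** Put $w_j=5^{-j}r\,(\cos(j\pi/3),\sin(j\pi/3))$ for $0\le j\le3$, and $w_4=0$. Thus $w_3=(-b,0)$, where $b=r/125$. For $1\le j\le3$ we have $\langle w_{j-1}-w_j,w_j\rangle=\frac32|w_j|^2$ and $|w_{j-1}-w_j|<5|w_j|$. Hence

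$$\langle w_{j-1}-w_j,\,x-w_j\rangle\le-\tfrac12|w_j|^2\qquad\text{for }|x|\le|w_j|/5. \tag{4.1}$$

For a small parameter $\theta>0$ set

$$a=\tfrac49\theta^{16},\qquad z_1=w_1,\quad z_2=w_2,\quad z_3=(-b,-a-\theta^4b),\quad z_4=(0,-a).$$

Define successively

$$\begin{aligned}
h_4(x)&=a^{3/2}-\theta^4x_1-\theta^8(x_2+a),\\
h_3(x)&=h_4(z_3)+\theta^3\langle z_2-z_3,x-z_3\rangle,\\
h_2(x)&=h_3(z_2)+\theta^2\langle z_1-z_2,x-z_2\rangle,\\
h_1(x)&=h_2(z_1)+\theta\langle w_0-z_1,x-z_1\rangle.
\end{aligned}$$

As $\theta\to0$, uniformly on bounded sets,

$$\theta^{-4}h_4\to-x_1,\qquad \theta^{-j}h_j\to\langle w_{j-1}-w_j,x-w_j\rangle\quad(j\le3). \tag{4.2}$$

All assertions below concern sufficiently small $\theta$.

On $[z_1,w_0]$ we have $h_1>0=\varphi$. Beyond $w_0$ the ray from $z_1$ through $w_0$ enters the region $\varphi>0$, while $h_1\to0$ as $\theta\to0$. This ray therefore has a first point $z_0$ at which $h_1=\varphi$. It lies below the $x_1$-axis, and $z_0\to w_0$.

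By (4.2), for $0\le i\le3$ the number $\theta^{-(i+1)}h_{i+1}(z_i)$ has a positive limit. For $j>i+1$ the value $h_j(z_i)=O(\theta^j)$ is of smaller order than $h_{i+1}(z_i)$. For $j<i\le4$ we have $h_j(z_i)<0$ by (4.1) and (4.2). Finally, $h_i(z_i)=h_{i+1}(z_i)$ for $1\le i\le3$, and $h_4(z_4)>0$. Thus $h_i=h>0$ at both ends of $[z_{i-1},z_i]$.

Next, $\varphi=h$ at $z_0$ and $z_4$, $\varphi=0$ at $z_1$ and $z_2$, and $\varphi(z_3)=O(\theta^6)<h(z_3)$. Since $h$ and $\varphi$ are convex and $h_i$ is affine, the relations in (T2) extend from the ends to the whole segments. The gradients have the required directions by construction, and their lengths are $O(\theta)$.

By (4.1) and (4.2), the functions $h_1,h_2,h_3$ are negative for $|x|\le r/625$. On $\mathbb R^2_+$ we have $h_4\le h_4(0)=-a^{3/2}/2$.

The value $\varphi(z_0)=h(z_0)$ is of order $\theta$. So $\varphi$ increases along $R$ at a rate at least $\mathrm{const}\cdot\theta^{1/3}$, and hence $h\le\varphi$ on $R$.

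Since $\theta^8=\frac32\sqrt a$, the function $h_4(0,x_2)$ is the tangent to $\varphi(0,x_2)$ at $x_2=-a$. Therefore $h_4\le\varphi$ whenever $x_1\ge0$. Now let $0\le x_1\le r/1250$, $x_2\le0$, and $|x|\ge r/625$. Then $|x_2|\ge|x|/2$, so that $\varphi(x)\ge\mathrm{const}\cdot|x|$ with a positive constant depending only on $r$. On the other hand, $h_j(x)\le O(\theta)|x|$ for $j\le3$. Thus $h\le\varphi$ on the whole half-strip of width $r/1250$.

We fix $\theta$ and then take $\rho\le r/1250$ so small that the remaining requirements of (T1) and (T3) hold. $\square$

Since $\varphi$ is positively homogeneous, turns can be rescaled. If $(h_i,P,\rho)$ is a turn of radius 1, then $(r^{3/2}h_i(\cdot/r),\,rP,\,r\rho)$ is a turn of radius $r$.

**Theorem 2.** *Let $\psi$ be a majorant, and assume that either*

*(a) $C=\mathbb R^2_+$, or*

*(b) $C=\{x\in\mathbb R^2:x_2\ge0\}$ and $\limsup_{s\to0}\psi(s)/s^2=\infty$.*

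*Then there is a finitely convergent goal function $f\in C^1(\mathbb R^2)\cap C^\infty(\mathbb R^2\setminus\{0\})$ that satisfies (2.4).*

**Proof.** *Step 1: choice of the turns.* For $k=1,2,\dots$ we choose a turn of radius $r_k$ and a factor $c_k>0$. We denote the elements of this turn by $h_i^k$, $h^k$, $P_k$, $z_i^k$, $R_k$, $S_k$, $a_k$, $\rho_k$, and we put $\mu_k=c_k\max_i|\nabla h_i^k|$. Then $c_kh^k(x)\le\mu_k|x|$ for all $x$. We require

$$12r_{k+1}\le\rho_k,\qquad c_{k+1}\le c_k,\qquad \sqrt{r_k}\le2^{-k}c_k,\qquad\mu_k\le2^{-k}, \tag{4.3}$$

$$\mu_k|x|\le c_j\max\{\varphi(x),h^j(x)\}\quad\text{on }P_j\cup R_j\text{ for all }j<k, \tag{4.4}$$

$$c_kh^k(x)\le\psi(|x|)\quad\text{on }C. \tag{4.5}$$

The ratio $\max\{\varphi,h^j\}/|x|$ has a positive lower bound on $P_j\cup R_j$. So (4.4) only asks that $\mu_k$ be small. Note also that (4.3) and (T1) give $r_{k+1}<r_k/6$ and $a_{k+1}<a_k$.

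In case (a) put $c_k=1$ and choose a small $r_k$. Then apply the lemma with a small $\mu\le\psi(s)/s$, where $s=r_k/625$. Since $\psi(s)/s$ is nondecreasing, (4.5) holds.

In case (b) fix one turn of radius 1 with $|\nabla h_i|\le1$, and let $\rho$ be its number. Take its rescaled copy of radius $r_k$ and put $c_k=2^k\sqrt{r_k}$. Then $\rho_k=\rho r_k$ and $\mu_k\le2^kr_k$. By the assumption on $\psi$, there are arbitrarily small $r_k$ with $\psi(\rho_k)/\rho_k\ge2^kr_k$. A sufficiently small such $r_k$ meets (4.3)–(4.5).

*Step 2: a nonsmooth goal function.* We need a convex function $g$ on $\mathbb R$, zero for $s\le0$ and smooth for $s>0$, such that for every $k$

$$g(s)\ge c_ks^{3/2}\quad(s\ge12r_{k+1}),\qquad g(s)\le c_ks^{3/2}\quad(0\le s\le2r_k). \tag{4.6}$$

For $t\in[1/2,1]$ let $\omega_t(s)=s^{3/2}$ for $s\ge t$ and $\omega_t(s)=\frac32\sqrt t\,\max\{s-t/3,0\}$ for $s\le t$. Average $\omega_t$ over $t$ with a smooth probability density supported in $[1/2,1]$. The result $\omega$ is smooth and convex. It vanishes for $s\le1/6$, equals $s^{3/2}$ for $s\ge1$, and does not exceed $s^{3/2}$ for $s\ge0$. With $c_\infty=\lim c_k$, the function

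$$g(s)=c_\infty(\max\{s,0\})^{3/2}+\sum_{k\ge1}(c_k-c_{k+1})(12r_{k+1})^{3/2}\,\omega\!\left(\frac{s}{12r_{k+1}}\right)$$

has the required properties. Put

$$\Phi(x)=g(-x_2),\qquad F=\sup\{\Phi,\ c_1h^1,\ c_2h^2,\dots\}.$$

In case (a) we simply have $\Phi=\varphi$. The function $F$ is finite and convex, and $F(0)=0$. It satisfies (2.4) by (4.5), because $\Phi=0$ on $C$. We claim that

$$F=\Phi\ \text{ on }N\cup R_k,\qquad F=c_kh^k\ \text{ on }P_k. \tag{4.7}$$

First, $c_jh^j\le\Phi$ on $S_j$. For $x_2\le-\rho_j$ this follows from (T3) and (4.6), and on the rest of $S_j$ we have $h^j\le0$. The half-axis $N$ lies in every $S_j$, and $R_k\subset S_j$ for $j<k$. For $j\ge k$, conditions (T3), (4.4), and (4.6) give $c_jh^j\le c_k\varphi\le\Phi$ on $R_k$.

On $P_k$ we have $\Phi\le c_k\varphi\le c_kh^k$ by (4.6) and (T2). The functions $h^j$ with $j<k$ are nonpositive there, and those with $j>k$ are controlled by (4.4). This proves (4.7).

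By (4.7) and (T2), $c_k\nabla h_i^k$ is a subgradient of $F$ along the $i$th segment of $P_k$. Hence the trajectory $X_k$ of $F$ starting at $z_0^k$ traverses $P_k$ in some finite time $\tau_k$.

*Step 3: smoothing.* Put $\delta_k=a_{k+1}/3$. Choose a decreasing sequence $\eta_k>0$ with

$$\eta_k<\min_{P_k}F,\qquad 2\eta_k\tau_k\le\delta_k^2 .$$

We use a one-sided form of the regularized maximum [11, Chap. I, §5]. Let $\xi_{ki}$ be independent random variables with a common smooth density supported in $[0,1]$. Set

$$f(x)=\mathsf E\,\sup\{\Phi(x),\ c_kh_i^k(x)-\eta_k\xi_{ki}\ :\ k\ge1,\ 1\le i\le4\}.$$

Then $f$ is convex and $\Phi\le f\le F$, so (2.4) holds. On the disk $|x|\le2r_k$ the functions $h^j$ with $j<k$ are nonpositive. Therefore on this disk

$$0\le F-f\le\eta_k,\qquad 0\le f(x)\le\max\{c_1|x|^{3/2},2^{-k}|x|\}. \tag{4.8}$$

In particular, $f$ is differentiable at the origin.

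Let $x\ne0$. If $x_2<0$, then $\Phi(x)>0$. If $x_2\ge0$, choose $k$ with $2r_k\le|x|$. By (T1), the segment $[0,x]$ meets $P_k$. At the common point some $c_kh_i^k$ exceeds $\eta_k$. Since $h_i^k(0)\le0$, it also exceeds $\eta_k$ at $x$.

In both cases the supremum defining $f$ has, near $x$, a positive lower bound that does not depend on the $\xi_{ki}$. Since $\mu_k\to0$, only finitely many terms matter near $x$, and $\Phi$ can be omitted if $x_2\ge0$. Averaging over the $\xi_{ki}$ convolves the maximum with a smooth kernel. This convolution is taken in the variables $c_kh_i^k$ if $x_2\ge0$. If $x_2<0$, we first subtract $\Phi$ and take it in the variables $c_kh_i^k-\Phi$.

Thus $f$ is positive and infinitely differentiable away from the origin. Being convex and everywhere differentiable, it belongs to $C^1(\mathbb R^2)$.

By (4.7), the nonnegative function $f-\Phi$ vanishes on $N\cup R_k$, so $\nabla f=\nabla\Phi$ there. Hence the trajectories of $f$ move upward along $R_k$ until they reach $z_0^k$, and upward along $N$. Since $g'(s)\ge g(s)/s$, conditions (4.6) and (4.3) give

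$$T(z_4^k)\le\int_0^{12r_k}\frac{s\,ds}{g(s)}\le\sum_{j\ge k}\frac{2\sqrt{12r_j}}{c_j}\le14\cdot2^{-k}. \tag{4.9}$$

*Step 4: passage near the points $z_4^k$.* Trajectories starting on $N$ have a finite arrival time. Let $x(t)$ be a trajectory of $f$ with $x^0\notin N$. We show that for every large $k$ there is a moment $t_k$ such that

$$|x(t_k)-z_4^k|\le\delta_k. \tag{4.10}$$

For large $k$ the point $x^0$ lies outside the convex set $D_k=\{|x_1|\le2r_k,\ x_2\le2r_k\}$. Fix $H>\max\{|x^0|,2r_k\}$. Consider the closed contour that goes up $R_k$ from the line $x_2=-H$, follows $P_k$, goes down $N$ to the same line, and returns horizontally. By (T1), its winding number about the origin is 1.

Let $Y_k$ be the trajectory of $f$ starting at $z_0^k$. By (2.5) and (4.8), $|Y_k-X_k|\le\delta_k$ on $[0,\tau_k]$. In the contour, replace $P_k$ by the arc $Y_k([0,\tau_k])$ followed by the segment $[Y_k(\tau_k),z_4^k]$. Call the new contour $\Lambda$.

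Since $|X_k|$ does not increase, $|X_k|\ge a_k>\delta_k$ on $[0,\tau_k]$. The linear homotopy between the two contours therefore avoids the origin, and $\Lambda$ also has winding number 1 about it. The winding number of $\Lambda$ about $x^0$ is 0, because $\Lambda\subset D_k$.

Since $x(t)\to0$, the trajectory meets $\Lambda$. It cannot meet the horizontal side, because $|x(t)|<H$. If it meets $R_k$ or the arc of $Y_k$, then by uniqueness it follows them to $Y_k(\tau_k)$. If it meets the side lying on $N$, it follows that side to $z_4^k$. The remaining segment lies within $\delta_k$ of $z_4^k$. In every case (4.10) holds.

*Step 5: the arrival time.* The distance between trajectories does not increase. So (4.9) and (4.10) give

$$|x(t_k+14\cdot2^{-k})|\le\delta_k<a_{k+1}-\delta_{k+1}\le|x(t_{k+1})|.$$

Since $|x(t)|$ does not increase, it follows that $t_{k+1}<t_k+14\cdot2^{-k}$. The moments $t_k$ are thus bounded by some number $t_f$. As $x(t_k)\to0$, we conclude that $x(t_f)=0$. $\square$

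## 5. A CRITERION IN THE PLANE AND PERTURBED PROCESSES

The two theorems combine into a complete answer in the plane. Condition (iii) below is the classical integral test for a scalar equation.

**Theorem 3.** *Let $C\subset\mathbb R^2$ be a closed convex cone and let $\psi$ be a majorant. A finitely convergent goal function satisfying (2.4) near the origin exists if and only if at least one of the following conditions holds:*

*(i) $C$ lies in a right angle;*

*(ii) $C\ne\mathbb R^2$ and $\limsup_{s\to0}\psi(s)/s^2=\infty$;*

*(iii) $\int_0^1 s\,ds/\psi(s)<\infty$.*

**Proof.** A convex cone other than $\mathbb R^2$ lies in a half-plane. So, after a rotation, Theorem 2 covers cases (i) and (ii). In case (iii) take $f(x)=\psi(|x|)$. The right inequality in (2.2) gives $T(x)\le\int_0^{|x|}s\,ds/\psi(s)<\infty$.

Conversely, let $f$ be finitely convergent and satisfy (2.4) near the origin. If $C\ne\mathbb R^2$ and (ii) fails, then $f$ is flat on $C$, and Theorem 1 gives (i). If $C=\mathbb R^2$, the left inequality in (2.2) gives $T(x)\ge\int_0^{|x|}s\,ds/\psi(2s)$ for small $x$, and (iii) follows. $\square$

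Finite convergence under condition (1.2) is robust. The arrival time tends to zero with $|x^0|$, and the condition survives both invertible linear changes of variables and the addition of a nonnegative convex function vanishing at the origin. At a flat minimum all three properties can fail.

**Corollary.** *Let $f$ be the function of Theorem 2(a) for a majorant with $\psi(s)=o(s^2)$ as $s\to0$. Then the following hold.*

*1. The arrival time is finite everywhere, but $T(x)\to\infty$ as $x\to0$ in $\mathbb R^2_+\setminus\{0\}$.*

*2. For every $\varepsilon\in(0,1)$, no trajectory of the process*

$$\frac{dx}{dt}=-B\nabla f(x),\qquad B=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}, \tag{5.1}$$

*starting at a sufficiently small nonzero point of $\mathbb R^2_+$ converges in a finite time.*

*3. The larger goal function $f(x)+\operatorname{dist}(x,\mathbb R^2_+)$ is not finitely convergent.*

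**Proof.** The first assertion follows from (2.3), which gives $T(x)\ge|x|^2/\psi(|x|)$ on the quadrant.

The substitution $x=B^{1/2}y$ turns (5.1) into the gradient process for $f(B^{1/2}y)$. This function is flat on the cone generated by the columns of $B^{-1/2}$. Their inner product is $-\varepsilon/(1-\varepsilon^2)<0$, so the cone is obtuse and Theorem 1 applies.

For the third assertion take a disk centered at the origin on which $|\nabla f|<1$. In this disk, the distance to the quadrant decreases along trajectories of the new function whenever it is positive. A trajectory starting in the quadrant therefore stays there. On the quadrant the new function is $o(|x|^2)$, so by (2.3) a trajectory starting at a nonzero point cannot reach the origin. $\square$

We finish with higher dimensions. For a sum of functions of separate groups of variables, process (1.1) splits into independent processes. Adding $(x_3^2+\dots+x_n^2)^{3/4}$ to the function of Theorem 2(a) shows that finite convergence implies no growth condition in any dimension $n\ge2$.

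For even $n$, take the sum of $n/2$ copies of that function built for the majorant $2\psi/n$. It is finitely convergent and satisfies (2.4) on the whole orthant $\mathbb R^n_+$. In contrast, Theorem 1 excludes flatness on every closed convex cone whose interior contains $\mathbb R^n_+\setminus\{0\}$. The threshold of Theorem 1 is thus attained in all even dimensions. We have not determined whether, for $n\ge3$, every cone lying in a right-angled wedge can occur.

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 11, 1703–1713 (1994).

2. B.T. Polyak, *Introduction to Optimization*, New York (1987).

3. D. Hauer and J.M. Mazón, *Transactions of the American Mathematical Society*, **372**, 4917–4976 (2019).

4. L. Bungert, M. Burger, A. Chambolle, and M. Novaga, *Analysis & PDE*, **14**, 823–860 (2021); arXiv:1901.06979.

5. L. Bungert and M. Burger, *Journal of Evolution Equations*, **20**, 1061–1092 (2020); arXiv:1906.09856.

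6. S.P. Bhat and D.S. Bernstein, *SIAM Journal on Control and Optimization*, **38**, 751–766 (2000).

7. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, Amsterdam (1973).

8. A. Daniilidis, O. Ley, and S. Sabourau, *Journal de Mathématiques Pures et Appliquées*, **94**, 183–199 (2010); arXiv:0809.0150.

9. J. Bolte and E. Pauwels, *Mathematical Programming*, **195**, 553–603 (2022); arXiv:2001.07999.

10. E. Durand-Cartagena and A. Lemenant, *Proceedings of the American Mathematical Society*, **147**, 2517–2531 (2019).

11. J.-P. Demailly, *Complex Analytic and Differential Geometry*, Grenoble (2012).
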